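\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title{Existence of Optimal Controls for a PDE Model of Robotic Ensemble
Coverage: A Proof without Compact Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
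This paper gives a short proof of the theorem of Elamvazhuthi, Kuiper, and
Berman that their coverage problem for a robotic ensemble has an optimal
control. The model is a three-species advection-diffusion-reaction system with
a zero-flux condition on a bounded Lipschitz domain. The controls are a
velocity and an activity rate that depend only on time and satisfy box
constraints, and the cost is convex and quadratic in the final state and the
control. We pass to the limit in the bilinear terms by applying the dominated
convergence theorem to a scalar function of time. This removes the
Aubin--Lions lemma and Rellich's theorem from the argument, and no strong
convergence of the states is needed. Well-posedness of the model is proved from
a single inequality, without the trace estimate or the abstract existence
theorem used in the original proof.
\end{abstract}

\section{Introduction}

When a large number of robots move and switch tasks at random, their population
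densities can be described by partial differential equations (PDEs). Commands
that are broadcast to the whole ensemble appear in these equations as
time-dependent coefficients, so choosing the best commands is a bilinear
optimal control problem. Elamvazhuthi, Kuiper, and Berman \cite{EKB} formulated
such a problem for a \emph{coverage} assignment, in which the robots should
produce a prescribed distribution of activity by a given time. Their main
theorem \cite[Theorem 8]{EKB} states that an optimal control exists when the
commands are subject to box constraints.

The difficulty in this theorem is that the equation contains products of the
control and the state, and weak limits do not in general commute with products.
The proof in \cite{EKB} first estimates a boundary integral by a trace
inequality with a small parameter, derives energy estimates, and obtains
solutions from an abstract existence theorem. It then uses the Aubin--Lions
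lemma, which here rests on Rellich's compact embedding, to make the density of
moving robots converge strongly. The other two species do not diffuse, so they
are handled separately.

Compact embeddings are also the usual tool in related parabolic problems.
Aronna and Tr\"oltzsch \cite[Theorem 3.1]{AT} treat a scalar Fokker--Planck
equation with time-dependent controls and zero flux on a Lipschitz domain.
Theirs is the simplest argument that we know for this setting. It avoids the
boundary integral but keeps the Aubin--Lions lemma. A compact embedding is
likewise used in \cite{AOY,GSYY} and is a standing hypothesis in \cite{BKP}. In
another direction, Ball, Marsden, and Slemrod \cite[Theorem 3.6]{BMS} showed
that no compactness hypothesis is needed when a scalar control multiplies a
\emph{bounded} operator on the state space; see \cite{ED} for a recent
application to optimal control. That result does not cover advection. Breiten
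and Kunisch \cite{BK1,BK2} prove existence of optimal controls for kinetic
Fokker--Planck equations, where the control operator is unbounded and the usual
parabolic compactness is not available.

Our proof starts from the following observation. To treat a terminal cost, one
must know in any case that weakly convergent trajectories converge weakly at
the final time. For the same reason, they converge weakly at \emph{every} time.
After all derivatives in the control terms have been moved onto the test
function $\bphi$, each control $u_i(t)$ multiplies a number of the form
$(\by(t),C_i\bphi(t))$. These numbers converge pointwise in $t$ and are
dominated, so they converge strongly in $L^2(0,T)$. This is enough to pass to
the limit, and it treats the three species and the three controls together.

The other ingredients are classical. The direct method is that of \cite{EKB}
and \cite{Tr}. The conservative weak form and its coercivity estimate appear,
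for one species, in \cite{AT}. That paper also writes the bilinear term as the
pairing of the control with a function of time, in the case of strongly
convergent controls \cite[Theorem 2.2]{AT}. We construct solutions by the
duality proof of J.-L.~Lions' theorem \cite[Section 6.1]{EG}, which is short
enough to be given in full. The principle that purely time-dependent controls
make compactness unnecessary goes back to \cite{BMS}, and we claim no priority
for the dominated convergence step in itself. The contribution of this paper is
the resulting proof of the full theorem of \cite{EKB}.

Section \ref{sec:model} recalls the model, and Section \ref{sec:prelim} fixes
the function spaces. Section \ref{sec:control} contains the whole proof.
Section \ref{sec:ext} derives two further consequences and compares the
argument with earlier ones, and Section \ref{sec:conc} closes the paper.

\section{Model of Ensemble Coverage}\label{sec:model}

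Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz domain with outward
normal $\bn$, and let $\chi_\Gamma$ be the indicator function of a measurable
\emph{region of interest} $\Gamma\subset\Omega$. Fix a final time $T>0$, a
diffusion coefficient $D>0$, and a rate $k_f\ge0$. A moving robot diffuses and
drifts with velocity $\bv(t)\in\mathbb{R}^2$. Inside $\Gamma$ it stops at rate
$k(t)$ to perform an activity, and it starts again at rate $k_f$. The densities
$y_1$, $y_2$, $y_3$ of moving robots, stationary robots, and accumulated
activity satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
\partial_t y_1&=\nabla\cdot(D\nabla y_1-\bv y_1)-k\chi_\Gamma y_1+k_fy_2
 &&\text{in }\Omega\times(0,T),\\
\partial_t y_2&=k\chi_\Gamma y_1-k_fy_2&&\text{in }\Omega\times(0,T),\\
\partial_t y_3&=k\chi_\Gamma y_1&&\text{in }\Omega\times(0,T),\\
0&=\bn\cdot(D\nabla y_1-\bv y_1)&&\text{on }\partial\Omega\times(0,T).
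\end{aligned}
\end{equation}
The state is $\by=(y_1,y_2,y_3)$, and its initial value is an arbitrary
$\by_0\in L^2(\Omega)^3$. The control is $\bu=(u_1,u_2,u_3)$, where
$(u_1,u_2)=\bv$ and $u_3=k$.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $H=L^2(\Omega)^3$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$.
Let $X=H^1(\Omega)\times L^2(\Omega)^2$, with
$\|\by\|^2=|\by|^2+\int_\Omega|\nabla y_1|^2\,d\bx$. Then
$X\subset H\subset X^*$ with dense and continuous inclusions, and
$\langle\cdot,\cdot\rangle$ denotes the pairing of $X^*$ with $X$. We use the
Hilbert spaces
\[
Y=L^2(0,T;X),\qquad Y^*=L^2(0,T;X^*),\qquad Z=\{\by\in Y:\ \by'\in Y^*\},
\]
where $\by'$ is the distributional time derivative and
$\|\by\|_Z^2=\|\by\|_Y^2+\|\by'\|_{Y^*}^2$.

Besides elementary Hilbert space theory, the proof needs only the standard fact
that gives a meaning to $\by(0)$ and $\by(T)$ \cite[Section III.1]{Sh}. Every
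$\by\in Z$ has a representative in $C([0,T];H)$, there is a constant $\kappa$
such that
\begin{equation}\label{eq:eval}
|\by(t)|\le\kappa\|\by\|_Z\qquad\text{for all }\by\in Z,\ t\in[0,T],
\end{equation}
and for $\by,\bp\in Z$ the function $t\mapsto(\by(t),\bp(t))$ is absolutely
continuous, with
\begin{equation}\label{eq:prod}
\frac{d}{dt}(\by,\bp)=\langle\by',\bp\rangle+\langle\bp',\by\rangle .
\end{equation}
Bounded linear maps preserve weak convergence, so \eqref{eq:eval} gives
\begin{equation}\label{eq:pointwise}
\by^n\wto\by\ \text{ in }Z\quad\Longrightarrow\quad
\by^n(t)\wto\by(t)\ \text{ in }H\ \text{ for every }t\in[0,T].
\end{equation}

\section{Optimal Control Problem for the Coverage Assignment}\label{sec:control}

We state the problem in Section \ref{sec:form}, solve the state equation in
Section \ref{sec:energy}, and prove the theorem in Section \ref{sec:exist}.

\subsection{Formulation of the Optimal Control Problem}\label{sec:form}

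Define bounded linear operators $C_0,\dots,C_3:X\to H$ by
\begin{align*}
C_0\bphi&=(0,\ k_f(\phi_1-\phi_2),\ 0),&
C_1\bphi&=(\partial_{x_1}\phi_1,\ 0,\ 0),\\
C_2\bphi&=(\partial_{x_2}\phi_1,\ 0,\ 0),&
C_3\bphi&=(\chi_\Gamma(\phi_2+\phi_3-\phi_1),\ 0,\ 0).
\end{align*}
With the convention $u_0\equiv1$, define $A_\bu(t):X\to X^*$ by
\begin{equation}\label{eq:A}
\langle A_\bu(t)\by,\bphi\rangle
=D\int_\Omega\nabla y_1\cdot\nabla\phi_1\,d\bx
-\sum_{i=0}^3u_i(t)\,(\by,C_i\bphi).
\end{equation}
A \emph{weak solution} of \eqref{eq:model} is a function $\by\in Z$ such that
\begin{equation}\label{eq:weak}
\by'+A_\bu\by=0\ \text{ in }Y^*,\qquad \by(0)=\by_0 .
\end{equation}

\begin{remark}
This is the notion of solution used in \cite{EKB}. The advection terms are
written there as the left-hand side of the identity
\[
\int_{\partial\Omega}(\bn\cdot\bv)\,y_1\phi_1\,d\sigma
-\int_\Omega(\bv\cdot\nabla y_1)\,\phi_1\,d\bx
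=\int_\Omega y_1\,\bv\cdot\nabla\phi_1\,d\bx ,
\]
which is Green's formula for $y_1,\phi_1\in H^1(\Omega)$ and
$\bv\in\mathbb{R}^2$ \cite[Section 1.5.3]{Gr}. Definition \eqref{eq:A} uses the
right-hand side, and all other terms are the same.
\end{remark}

\begin{problem}[Coverage Problem]\label{prob}
Let $\by_0,\by_\Omega\in H$, let $W$ be a bounded linear operator on $H$, and
let $\lambda\ge0$. For real numbers $u_i^{min}\le u_i^{max}$, set
\[
U_{ad}=\{\bu\in L^2(0,T)^3:\ u_i^{min}\le u_i(t)\le u_i^{max}
\ \text{a.e.},\ i=1,2,3\}.
\]
Among all pairs $(\by,\bu)\in Z\times U_{ad}$ that satisfy \eqref{eq:weak},
minimize
\[
J(\by,\bu)=\frac12\,|W\by(T)-\by_\Omega|^2
+\frac\lambda2\,\|\bu\|_{L^2(0,T)^3}^2 .
\]
\end{problem}

\subsection{Energy Estimates}\label{sec:energy}

Choose a constant $c$ such that $\sum_{i=0}^3|u_i(t)|\,\|C_i\|\le c$ a.e.\ for
all $\bu\in U_{ad}$, and put $\gamma=D+c^2/(2D)$. For $\by\in X$, definition
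\eqref{eq:A} gives $\|A_\bu(t)\by\|_{X^*}\le D\|\by\|+c|\by|$ and
\begin{equation}\label{eq:coercive}
\langle A_\bu(t)\by,\by\rangle
\ \ge\ D\|\by\|^2-D|\by|^2-c\,|\by|\,\|\by\|
\ \ge\ \frac D2\|\by\|^2-\gamma|\by|^2 .
\end{equation}
Used forward in time, this inequality bounds the solutions. Used backward in
time, it shows that they exist.

\begin{lemma}\label{lem:state}
For every $\bu\in U_{ad}$, the bounded linear map
$L_\bu\by=(\by'+A_\bu\by,\ \by(0))$ is a bijection from $Z$ onto
$Y^*\times H$. There is a constant $K$, depending only on $D$, $c$, and $T$,
such that
\begin{equation}\label{eq:estimate}
\|\by\|_Z\le K\big(\|\by'+A_\bu\by\|_{Y^*}+|\by(0)|\big)
\qquad\text{for all }\by\in Z .
\end{equation}
\end{lemma}

\begin{proof}
Let $\by\in Z$ and $\bF=\by'+A_\bu\by$. By \eqref{eq:prod} and
\eqref{eq:coercive},
\begin{equation}\label{eq:energy}
\frac{d}{dt}\big(e^{-2\gamma t}|\by|^2\big)+De^{-2\gamma t}\|\by\|^2
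\le2e^{-2\gamma t}\langle\bF,\by\rangle .
\end{equation}
Integration gives
$De^{-2\gamma T}\|\by\|_Y^2\le|\by(0)|^2+2\|\bF\|_{Y^*}\|\by\|_Y$, so
$\|\by\|_Y$ is at most a constant times $\|\bF\|_{Y^*}+|\by(0)|$. Since
$\|\by'\|_{Y^*}\le\|\bF\|_{Y^*}+(D+c)\|\by\|_Y$, we obtain \eqref{eq:estimate}.
Thus $L_\bu$ is injective and has closed range.

To see that the range is dense, suppose that $(\bp,\bq)\in Y\times H$
annihilates it:
\begin{equation}\label{eq:annih}
\int_0^T\langle\by'+A_\bu\by,\bp\rangle\,dt+(\by(0),\bq)=0
\qquad\text{for all }\by\in Z .
\end{equation}
Taking $\by=\theta(t)\bphi$ with $\theta\in C_c^\infty(0,T)$ and $\bphi\in X$
shows that $\bp'=A_\bu^*\bp\in Y^*$, where
$\langle A_\bu^*\bp,\bphi\rangle=\langle A_\bu\bphi,\bp\rangle$. Hence
$\bp\in Z$, and \eqref{eq:prod} turns \eqref{eq:annih} into
\[
(\by(T),\bp(T))+(\by(0),\bq-\bp(0))=0 .
\]
The choices $\by=t\bphi$ and $\by=(T-t)\bphi$ give $\bp(T)=0$ and $\bq=\bp(0)$.
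By \eqref{eq:coercive},
$\frac{d}{dt}|\bp|^2=2\langle A_\bu\bp,\bp\rangle\ge-2\gamma|\bp|^2$. The
nonnegative function $e^{2\gamma t}|\bp(t)|^2$ is therefore nondecreasing, and
it vanishes at $T$. So $\bp=0$ and $\bq=0$.
\end{proof}

In particular, \eqref{eq:weak} has exactly one solution
$\Xi(\bu)=L_\bu^{-1}(0,\by_0)$, and $\|\Xi(\bu)\|_Z\le K|\by_0|$ for all
$\bu\in U_{ad}$.

\begin{remark}
Lemma \ref{lem:state} also contains the inhomogeneous result
\cite[Lemma 7]{EKB}. A source $\mathbf{f}\in L^2(0,T;H)$ and a boundary flux
$g\in L^2(0,T;L^2(\partial\Omega))$ correspond to the right-hand side
$\langle\bF,\bphi\rangle=(\mathbf{f},\bphi)+\int_{\partial\Omega}g\phi_1\,d\sigma$,
which belongs to $Y^*$ because the trace operator is bounded. This case is not
needed below.
\end{remark}

\subsection{Existence of Optimal Control}\label{sec:exist}

The next lemma takes the place of the compactness argument. Both factors of the
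product are assumed to converge only weakly.

\begin{lemma}\label{lem:product}
If $w^n\wto w$ in $L^2(0,T)$ and $\by^n\wto\by$ in $Z$, then
\[
\int_0^Tw^n\,(\by^n,\bpsi)\,dt\ \longrightarrow\ \int_0^Tw\,(\by,\bpsi)\,dt
\qquad\text{for every }\bpsi\in L^2(0,T;H).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:pointwise}, $(\by^n(t),\bpsi(t))\to(\by(t),\bpsi(t))$ for almost
every $t$. By \eqref{eq:eval}, these functions are dominated by
$\kappa\sup_n\|\by^n\|_Z\,|\bpsi(t)|$, which is square integrable. Hence they
converge in the norm of $L^2(0,T)$, and their inner products with the weakly
convergent sequence $w^n$ converge to the stated limit.
\end{proof}

\begin{theorem}[{\cite[Theorem 8]{EKB}}]\label{thm:main}
Under the assumptions of Section \ref{sec:model} and Problem \ref{prob}, the
functional $\hat J(\bu)=J(\Xi(\bu),\bu)$ attains its minimum on $U_{ad}$.
\end{theorem}

\begin{proof}
Let $\bu^n$ be a minimizing sequence and $\by^n=\Xi(\bu^n)$. The set $U_{ad}$
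is bounded, closed, and convex, and $\by^n$ is bounded in $Z$ by Lemma
\ref{lem:state}. Along a subsequence, therefore,
$(\by^n,\bu^n)\wto(\by^*,\bu^*)$ in $Z\times L^2(0,T)^3$, with
$\bu^*\in U_{ad}$. For each $\bphi\in Y$, the state equation reads
\[
\int_0^T\langle(\by^n)',\bphi\rangle\,dt
+D\int_0^T\!\!\int_\Omega\nabla y_1^n\cdot\nabla\phi_1\,d\bx\,dt
=\sum_{i=0}^3\int_0^Tu_i^n\,(\by^n,C_i\bphi)\,dt .
\]
The left-hand side is a bounded linear functional of $\by^n\in Z$. Lemma
\ref{lem:product}, with $\bpsi=C_i\bphi$, applies to each term on the right.
Hence the same equation holds for $(\by^*,\bu^*)$. Also $\by^*(0)=\by_0$ by
\eqref{eq:pointwise}, so $\by^*=\Xi(\bu^*)$.

The functional $J$ is convex on $Z\times L^2(0,T)^3$, and it is continuous by
\eqref{eq:eval}. It is thus weakly lower semicontinuous, and
\[
\hat J(\bu^*)=J(\by^*,\bu^*)\le\liminf_{n\to\infty}J(\by^n,\bu^n)
=\inf_{U_{ad}}\hat J. \qedhere
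\]
\end{proof}

\section{Extensions and Discussion}\label{sec:ext}

The proof of Theorem \ref{thm:main} is complete and does not depend on this
section.

\subsection{Continuity of the Control-to-State Map}

In \cite{EKB}, strong convergence of $y_1^n$ is an input to the limit passage.
It can instead be recovered afterward, for all three species and in a stronger
norm.

\begin{corollary}\label{cor:strong}
If $\bu^n\in U_{ad}$ and $\bu^n\wto\bu$ in $L^2(0,T)^3$, then
$\Xi(\bu^n)\to\Xi(\bu)$ in the norm of $Y$, and
$\Xi(\bu^n)(t)\to\Xi(\bu)(t)$ in the norm of $H$ for every $t\in[0,T]$.
\end{corollary}

\begin{proof}
Put $\by=\Xi(\bu)$ and $\bz^n=\Xi(\bu^n)-\by$. The limit passage in Theorem
\ref{thm:main} shows that every weakly convergent subsequence of the bounded
sequence $\Xi(\bu^n)$ has limit $\by$. Hence $\bz^n\wto0$ in $Z$. We have
$\bz^n(0)=0$ and
$\bF^n:=(\bz^n)'+A_{\bu^n}\bz^n=(A_\bu-A_{\bu^n})\by$, so
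\[
\langle\bF^n,\bz^n\rangle=\sum_{i=1}^3(\by,C_i\br_i^n),
\qquad\text{where }\br_i^n=(u_i^n-u_i)\,\bz^n .
\]
Each sequence $\br_i^n$ is bounded in $Y$ and, by Lemma \ref{lem:product},
tends weakly to $0$ in $L^2(0,T;H)$. It therefore tends weakly to $0$ in $Y$.
Integrating \eqref{eq:energy} for $\bz^n$ gives, for every $t\in[0,T]$,
\[
e^{-2\gamma T}\Big(|\bz^n(t)|^2+D\int_0^t\|\bz^n\|^2\,ds\Big)
\le2\sum_{i=1}^3\int_0^te^{-2\gamma s}(\by,C_i\br_i^n)\,ds
\ \longrightarrow\ 0. \qedhere
\]
\end{proof}

\subsection{Square Integrable Controls}

Unbounded controls are left aside in \cite{EKB}. Square integrable controls
were treated for the scalar Fokker--Planck equation in \cite[Theorem 2.2]{AT},
by an a priori estimate and approximation by bounded controls. The same idea
applies to system \eqref{eq:model}.

\begin{corollary}
Equation \eqref{eq:weak} has a unique solution $\Xi(\bu)\in Z$ for every
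$\bu\in L^2(0,T)^3$. Moreover, $\hat J$ attains its minimum on every nonempty
closed convex set $U\subset L^2(0,T)^3$, provided that $U$ is bounded or
$\lambda>0$.
\end{corollary}

\begin{proof}
Now $c(t)=\sum_{i=0}^3|u_i(t)|\,\|C_i\|$ is square integrable, and
$\gamma(t)=D+c(t)^2/(2D)$ is integrable. Inequality \eqref{eq:energy} holds
with $\int_0^t\gamma(s)\,ds$ in place of $\gamma t$. After integration, it
bounds both $\|\by\|_Y$ and $\max_t|\by(t)|$ by a constant times
$\|\bF\|_{Y^*}+|\by(0)|$. Since
\[
\|\by'\|_{Y^*}\le\|\bF\|_{Y^*}+D\|\by\|_Y+\|c\|_{L^2(0,T)}\max_t|\by(t)|,
\]
estimate \eqref{eq:estimate} holds with $K$ uniform on bounded subsets of
$L^2(0,T)^3$.

Choose $\bu^m\in L^\infty(0,T)^3$ with $\bu^m\to\bu$ in $L^2(0,T)^3$. Each
$L_{\bu^m}$ is invertible by Lemma \ref{lem:state}, and we have just shown that
the inverses are uniformly bounded. By \eqref{eq:eval},
\[
\|L_\bu-L_{\bu^m}\|\le\kappa\sum_{i=1}^3\|C_i\|\,\|u_i-u_i^m\|_{L^2(0,T)}
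\ \longrightarrow\ 0,
\]
so $L_\bu$ is invertible by a Neumann series. Under either hypothesis on $U$
and $\lambda$, minimizing sequences are bounded in $L^2(0,T)^3$, and the proof
of Theorem \ref{thm:main} applies to them unchanged.
\end{proof}

\subsection{Comparison with Earlier Proofs}

Relative to \cite{EKB}, the line \eqref{eq:coercive} replaces Lemma 5 and
Corollary 6 of that paper, together with the trace inequality behind them.
Lemma \ref{lem:state} replaces its Lemma 7 and does not quote an existence
theorem for evolution equations.

Relative to both \cite{EKB} and \cite{AT}, the three sentences that prove Lemma
\ref{lem:product} replace the Aubin--Lions lemma and Rellich's theorem for
Lipschitz domains. They use only \eqref{eq:eval}, which is already needed to
make sense of the initial condition and the cost. No compact embedding is
hidden in this step. The inclusion $X\subset H$ is not compact, and Sections
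\ref{sec:energy} and \ref{sec:exist} prove Theorem \ref{thm:main} for any
nonempty open set $\Omega\subset\mathbb{R}^2$, bounded or not, if
\eqref{eq:weak} is taken as the definition of the model.

The argument does require that the controls be independent of $\bx$, as they
are in \cite{EKB}, because $u_i(t)$ is taken out of the spatial inner product.
It does not cover space-dependent velocity controls such as those in
\cite{GSYY}.

\section{Conclusion}\label{sec:conc}

We have proved the existence theorem of \cite{EKB}, under its original
hypotheses, from one coercivity inequality and the dominated convergence
theorem. Because every robot receives the same command, each control meets the
state in the weak formulation only through a scalar function of time. Weak
convergence of the trajectories already makes these functions converge
strongly, so no spatial compactness is required.

\end{document}
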